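# Convergence Sets of Temporal-Difference Learning Algorithms with Non-Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed Markov chain and a fixed non-linear approximator, the set of all λ for which TD(λ) converges almost surely is studied. The sets which occur are shown to be exactly the $F_{\sigma\delta}$ subsets of $[0,1]$ containing 1. All of them are obtained on a single finite ergodic chain, with polynomial approximators of fixed degree and dimension, and with a strictly convex mean-square error. For instance, TD(λ) may converge precisely when λ is rational. A cubic approximator with four parameters is also constructed for which TD(λ), $0<\lambda<1$, converges precisely when λ is irrational. The results concern the stochastic recursion itself.

## 1 Introduction

Tadić [13] analyzed TD(λ) with a smooth non-linear approximator as a perturbation of TD(1). According to his Corollary 4, bounded iterates of TD(1) converge to the set $E_*$ of stationary points of the mean-square error. According to his Theorem 4, the iterates of TD(λ) which stay in a compact set end within a distance $\phi(1-\lambda)$ of $E_*$, where $\phi$ is monotone and $\phi(0+)=0$. Power bounds of this kind were later obtained for biased gradient search in [14]. Such bounds suggest that the algorithm improves as λ grows. They leave open a simple question: *for which λ does the conclusion valid at λ = 1 persist?* Call this set Λ.

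For linearly independent features on a finite ergodic chain, TD(λ) converges to a limit which is a rational function of λ [15]. Hence Λ is finite or equal to $[0,1]$. For non-linear approximators, convergence results are available for reversible chains [10], for lazy training [1], and under a conditioning assumption which becomes weaker for longer returns [4]. Divergent examples are given in [15] and [4]. None of these results describes the dependence on λ for a fixed problem, and that question does not appear to have been raised.

It is answered here. A restriction on Λ and a general construction are given in Section 2. They are applied to a cubic approximator in Section 3. The main result, proved in Section 4, is that no other restriction exists apart from $1\in\Lambda$.

Several earlier ideas are used. Hahn [6] and Sierpiński [12] showed that the convergence sets of arbitrary sequences of continuous functions are the $F_{\sigma\delta}$ sets. The shadowing argument in Section 2 is due to Hirsch [8] (see also [2, Section 8]). Section 4 relies on the universal differential equation of Bournez and Pouly [3], and on a periodic reset of the kind used in analog computation [5]. The recent undecidability theorems for polynomial vector fields [9], [11] are related in spirit. They concern stability, whereas the limit in Section 4 is unstable for every $\lambda<1$, whether or not the algorithm converges to it.

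## 2 Algorithms with Polynomial Approximation

As in [13], TD(λ) is the recursion in $R^d$ given by

$$\theta_{n+1}^\lambda=\theta_n^\lambda+\gamma_{n+1}\big(g(X_n,X_{n+1})+\alpha f(\theta_n^\lambda,X_{n+1})-f(\theta_n^\lambda,X_n)\big)\sum_{i=0}^n(\alpha\lambda)^{n-i}\nabla f(\theta_i^\lambda,X_i).\tag{1}$$

Here $\{X_n\}$ is a Markov chain with invariant law $\mu$, $g$ is a cost, $f$ is the approximator, and $\alpha\in(0,1)$ is arbitrary and fixed. The initial value $\theta_0$ does not depend on λ. With $f_*$ denoting the discounted cost-to-go, let

$$J_*(\theta)=\tfrac12\int(f(\theta,x)-f_*(x))^2\mu(dx),\qquad E_*=\{\theta:\nabla J_*(\theta)=0\},$$

$$\Lambda=\Big\{\lambda\in[0,1]:\ d(\theta_n^\lambda,E_*)\to0\ \text{ w.p.1 on }\ \{\sup\nolimits_n\|\theta_n^\lambda\|<\infty\}\Big\}.$$

A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets.

**Theorem 1** *If $f$ is continuously differentiable in θ, then Λ is $F_{\sigma\delta}$.*

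*Proof.* For integers $R\ge1$, put

$$Z_n^R(\lambda)=\min\{1,d(\theta_n^\lambda,E_*)\}\,\big(R-\max_{i\le n}\|\theta_i^\lambda\|\big)^+.$$

Then $\lambda\in\Lambda$ if and only if $Z_n^R(\lambda)\to0$ w.p.1 for every $R$. These variables are bounded by $R$, so

$$\Lambda=\bigcap_{R,k}\ \bigcup_{n}\ \bigcap_{n'\ge n}\Big\{\lambda:\ E\max_{n\le i\le n'}Z_i^R(\lambda)\le1/k\Big\}.$$

Each $Z_i^R$ is continuous in λ. By dominated convergence, the innermost sets are closed. ∎

The remaining results are obtained in the following setting.

**A1** *$\gamma_n=1/(n+n_0)$, where $n_0\ge1$. The vector $\theta_0$ is standard Gaussian and independent of the chain.*

**A2** *$g=0$ and $X_n=(\zeta_n,\zeta_{n-1},\zeta_{n-2},\zeta_{n-3})$, where $\{\zeta_n\}_{n\in\mathbb Z}$ are independent and uniform on $\{-1,1\}^{d'}$.*

**A3** *$d=2m$ and $\theta=(z_1,\dots,z_m)\in\mathbb C^m$. A vector field*

$$V_\lambda(\theta)=\big((a(\theta)+i\omega_j(\theta))z_j\big)_{1\le j\le m}$$

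*is given, where $a,\omega_1,\dots,\omega_m$ are real homogeneous polynomials on $R^d$ of degree $2N\ge2$. Their coefficients are polynomials in λ of degree at most two.*

The step sizes in A1 belong to the class used for (1) in [13]. The chain in A2 is finite, irreducible and aperiodic. A3 describes the term by which the mean field of TD(λ) will differ from that of TD(1).

Put $C_j(\theta)=E[f(\theta,X_j)\nabla f(\theta,X_0)]$. Under A2, the mean field of (1) is

$$h_\lambda=\sum_{j\ge0}(\alpha\lambda)^j(\alpha C_{j+1}-C_j)=-\nabla J_*+(1-\lambda)\sum_{j\ge1}\alpha^j\lambda^{j-1}C_j.\tag{2}$$

**Lemma 1** *Let A2 and A3 hold, with $M=2N+1$ and $d'=3d+\binom{d+M}{M}$. For every sufficiently large $K$, there is an approximator $f$, polynomial in θ of degree at most $M$, such that*

$$J_*(\theta)=\frac{K}{2M}\big(1+\|\theta\|^{2M}\big),\qquad h_\lambda(\theta)=-K\|\theta\|^{4N}\theta+(1-\lambda)V_\lambda(\theta).\tag{3}$$

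*Proof.* Write $V_\lambda=\sum_{j=1}^3\lambda^{j-1}V^j$, and let $U=3\|\theta\|^2+\sum_j\alpha^{-2j}\|V^j\|^2$.

The polynomial $(1+\|\theta\|^2)^M$ is a positive definite diagonal form in the monomials of degree at most $M$. Therefore $K'(1+\|\theta\|^2)^M-U$ is a sum of squares for large $K'$. Also, $2^M(1+u^M)-(1+u)^M$ is non-negative for $u\ge0$, so it equals $s_0(u)+us_1(u)$ with $s_0,s_1$ sums of squares. Taking $u=\|\theta\|^2$ gives, for large $K$,

$$\frac KM\big(1+\|\theta\|^{2M}\big)-U=\sum_l q_l^2,\qquad \deg q_l\le M.$$

By diagonalizing a Gram matrix, $\binom{d+M}{M}$ squares suffice.

Label the coordinates of $\zeta_n$ as $\zeta_n^{ij}$ ($i\le d$, $j\le3$) and $\zeta_n^l$. With $\theta^{(i)}$ denoting the real coordinates of θ, set

$$f(\theta,X_n)=\sum_{i,j}\big(\theta^{(i)}\zeta_n^{ij}+\alpha^{-j}V_i^j(\theta)\zeta_{n-j}^{ij}\big)+\sum_lq_l(\theta)\zeta_n^l.$$

The signs are orthonormal. Hence $2J_*=U+\sum q_l^2$, while $C_j=\alpha^{-j}V^j$ for $1\le j\le3$ and $C_j=0$ for $j>3$. Now apply (2). ∎

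Thus $J_*$ is strictly convex and $E_*=\{0\}$. Let $t_n=\gamma_1+\dots+\gamma_n$. The iterates are said to *follow* a solution $\vartheta$ of

$$\dot\vartheta=h_\lambda(\vartheta)\tag{4}$$

if $\theta_n^\lambda-\vartheta(t_n)\to0$.

**Theorem 2** *Let A1–A3 hold, and let $f$ be given by Lemma 1 with $K$ large enough.*

*(i) W.p.1, bounded iterates follow a solution of (4) defined for large times.*

*(ii) For all $R,\eta>0$, there are $\bar n$ and an event $A$, determined by the chain and having probability at least $1-\eta$, with the following property. On $A$, for all $n_0\ge\bar n$, $\lambda\in[0,1]$ and $\|\theta_0\|\le R$, the iterates are bounded and follow a solution with $\|\vartheta(0)-\theta_0\|\le\eta$. Moreover, $\vartheta(0)$ can be chosen continuous in $\theta_0$.*

*Proof.* The superscript λ is omitted. All constants are independent of λ and $n_0$.

*Step 1: choice of $K$.* Let $C_0>0$ bound $|a|$ on the unit sphere, and put $\rho=(2C_0/K)^{1/(2N)}$ and $c_0=C_0\rho^{2N+1}$. By (3), solutions of (4) satisfy

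$$\|\vartheta(t+s)\|\le\max\{\rho,\|\vartheta(t)\|-c_0s\},\qquad s\ge0.\tag{5}$$

On the ball of radius $3\rho$, the Lipschitz constant of $h_\lambda$ is $O(K\rho^{4N}+\rho^{2N})=O(1/K)$. Fix $K$ so that it is at most $1/8$.

*Step 2: the noise.* Put

$$H_{n,j}(\theta)=(\alpha f(\theta,X_{n+1})-f(\theta,X_n))\nabla f(\theta,X_{n-j}),\qquad H_n=\sum_{j\ge0}(\alpha\lambda)^jH_{n,j}.$$

Then $EH_n=h_\lambda$. The $H_{n,j}$ lie in a bounded subset of a finite-dimensional space of polynomials, with norm $|\cdot|$. For fixed $j$, they split into $j+5$ i.i.d. subsequences. Hence $\sum_{i<n}(H_{i,j}-EH_{i,j})$ has $L^8$ norm at most $C(j+5)\sqrt n$. Summing eighth moments over $n$ shows that

$$\Xi=1+\sum_{j\ge0}\alpha^j\sup_{n\ge1}n^{-3/4}\Big|\sum_{i<n}(H_{i,j}-EH_{i,j})\Big|$$

is finite w.p.1. It does not depend on λ, $n_0$ or $\theta_0$. On the ball of radius $R$, the function $S_n=\sum_{i<n}(H_i-h_\lambda)$ and its derivative are bounded by $C_R\Xi n^{3/4}$.

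As long as the iterates stay in this ball, their increments are at most $C_R\gamma_{n+1}$. Since $\gamma_{n+1-j}\le(j+1)\gamma_{n+1}$ for $j\le n$, it follows that

$$\theta_{n+1}-\theta_n=\gamma_{n+1}\big(H_n(\theta_n)+O(\alpha^n+\gamma_{n+1})\big).$$

Sum $\gamma_{i+1}(S_{i+1}-S_i)(\theta_i)$ by parts over $n\le i<k$. The interior terms $\gamma_iS_i(\theta_{i-1})-\gamma_{i+1}S_i(\theta_i)$ are $O(\Xi i^{3/4}\gamma_i^2)$. Together with the boundary terms, they total $O(\Xi(n+n_0)^{-1/4})$.

Let $\bar\theta(t)=\theta_n$ on $[t_n,t_{n+1})$. Since $n+n_0\ge n_0e^{t_n}$, the preceding estimates give

$$\Big\|\bar\theta(t')-\bar\theta(t)-\int_t^{t'}h_\lambda(\bar\theta(s))\,ds\Big\|\le\delta e^{-t/4},\qquad\delta=C_R\Xi n_0^{-1/4},\tag{6}$$

whenever $t\le t'$ and $\|\bar\theta\|\le R$ on $[0,t')$.

*Step 3: confinement.* Assume $R\ge3\rho+1$. Gronwall's inequality, (5) and (6) give, up to and including the first exit from the ball of radius $R$,

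$$\|\bar\theta(t+s)\|\le\max\{\rho,\|\bar\theta(t)\|-c_0s\}+C_R'\delta e^{-t/4},\qquad0\le s\le1.$$

Thus bounded iterates eventually have norm at most $2\rho$. If $\|\theta_0\|\le R-1$ and δ is small enough, there is no exit, and $\|\bar\theta(t)\|\le2\rho$ after a time $T_R$ depending only on $R$.

*Step 4: shadowing.* Choose $T_0$ so that $\|\bar\theta\|\le2\rho$ on $[T_0,\infty)$ and $2\delta e^{-T_0/4}<\rho$. For $T>T_0$, solve (4) backwards from $\vartheta_T(T)=\bar\theta(T)$. While $\vartheta_T$ stays in the ball of radius $3\rho$,

$$\|\vartheta_T(t)-\bar\theta(t)\|\le\delta e^{-t/4}+\frac18\int_t^T\|\vartheta_T(s)-\bar\theta(s)\|\,ds.$$

By Gronwall's inequality, the left side is at most $2\delta e^{-t/4}$. Consequently $\vartheta_T$ stays in that ball down to time $T_0$. Letting $T\to\infty$ along a subsequence yields a solution with

$$\|\vartheta(t)-\bar\theta(t)\|\le2\delta e^{-t/4},\qquad t\ge T_0.\tag{7}$$

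This proves (i). The solution satisfying (7) is unique, because distinct solutions in the ball cannot approach each other faster than $e^{-t/8}$.

For (ii), apply the preceding steps with a larger radius. Take $A=\{\Xi\le\xi\}$ with ξ large, and then take $n_0$ so large that δ is small on $A$ and $T_0=T_R$ is admissible. Gronwall's inequality on $[0,T_R]$ shows that $\vartheta$ extends back to time 0, with $\|\vartheta(0)-\theta_0\|=O(\delta)$. Each iterate is continuous in $\theta_0$, and (7) passes to limits. Uniqueness therefore gives the continuity of $\vartheta(0)$. ∎

**Corollary 1** *Under the conditions of Theorem 2, there is $\bar n$, independent of λ, such that the following hold.*

*(i) If every solution of (4) tends to 0, then $\lambda\in\Lambda$.*

*(ii) If there is a non-empty open cone from which no solution tends to 0, then $\lambda\notin\Lambda$ for $n_0\ge\bar n$.*

*(iii) Let $O\subset R^d$ be open. On an event whose probability tends to 1 as $n_0\to\infty$, the iterates are bounded for all λ and, if $\theta_0\in O$, follow solutions starting in $O$.*

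*Proof.* Part (i) is immediate. Part (iii) follows by taking $R$ large and η small.

For (ii), take $R=1$ and $\eta=1/2$. On $A$, Brouwer's theorem shows that the range of $\theta_0\mapsto\vartheta(0)$ contains the ball of radius $1/2$. The preimage of the cone is thus a non-empty relatively open subset of the unit ball. It has positive Gaussian measure, and Fubini's theorem completes the proof. ∎

Equation (4) will be used in polar form. Let $\lambda<1$, and consider a non-zero solution $\vartheta=(z_1,\dots,z_m)$. The ratios $|z_j|/\|\vartheta\|$ are constant. Put $x_j=\arg z_j$, $u=\|\vartheta\|^{-2N}$ and $ds=(1-\lambda)\|\vartheta\|^{2N}dt$. Then

$$\frac{dx_j}{ds}=\omega_j,\qquad\frac{du}{ds}=b-2Nau,\qquad b=\frac{2NK}{1-\lambda},\tag{8}$$

where $a$ and $\omega_j$ are evaluated at $\vartheta/\|\vartheta\|$. The function $u$ is bounded away from zero and is bounded on bounded $s$-intervals. Hence $s\to\infty$ exactly when $t\to\infty$.

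## 3 Algorithms with Cubic Approximation

In this section $m=2$, $N=1$ and

$$\omega_1=2\|\theta\|^2-\operatorname{Re}(z_1^2+z_2^2),\qquad\omega_2=\lambda\omega_1,\qquad a=\operatorname{Im}z_1^2.$$

The approximator of Theorem 2 is then cubic in four real parameters, and $J_*=K(1+\|\theta\|^6)/6$.

**Theorem 3** *For this approximator and all sufficiently large $n_0$,*

$$\Lambda=\{0,1\}\cup([0,1]\setminus\mathbb Q).$$

*As $n_0\to\infty$, the probability that $\theta_n^\lambda\to0$ tends to $1$ for $\lambda\in\Lambda$, and to $1/2$ for each $\lambda\in(0,1)\cap\mathbb Q$.*

*Proof.* For $\lambda=1$, all solutions of (4) tend to 0. Let $\lambda<1$, and put $r_j=|z_j|^2/\|\vartheta\|^2$. On the unit sphere,

$$\omega_1=2-r_1\cos2x_1-r_2\cos2x_2\in[1,3].$$

With $d\tau=\omega_1ds$, system (8) becomes

$$x(\tau)=x(0)+\tau(1,\lambda),\qquad\frac{du}{d\tau}=\frac b{\omega_1}-F(x)u,\qquad F=\frac{\partial\log\omega_1}{\partial x_1}.$$

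If $\lambda=0$, then $d(\omega_1u)/d\tau=b$, so $u\to\infty$.

Let λ be irrational. The Denjoy–Koksma inequality [7] states that

$$\Big|\sum_{j=0}^{q-1}G(y+j\pi\lambda)\Big|\le\operatorname{Var}G$$

for every π-periodic $G$ of bounded variation and zero mean, and every denominator $q$ of a continued-fraction convergent of λ. Apply it to $G(y)=\int_0^\pi F(x_1+\tau,y+\lambda\tau)\,d\tau$. It shows that the integrals of $F$ over orbit segments of length $\pi q$ are bounded, uniformly in the segment and in $q$. By variation of constants,

$$u(\tau)\ge\frac b3\int_0^\tau\exp\Big(-\int_{\tau'}^\tau F\Big)d\tau'.$$

For each such $q\le\tau/\pi$, the interval $[\tau-\pi q,\tau-\pi q+1]$ contributes at least a fixed positive amount. These intervals are disjoint and their number tends to infinity. Hence $u\to\infty$. In all the cases considered so far, Corollary 1(i) and (iii) give the assertions.

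Now let $\lambda=p/q\in(0,1)$ and $r_1r_2>0$. The orbit of $x$ is periodic. Let $\bar F(x)$ be the mean of $F$ over it. The expansion

$$-\log\frac{\omega_1}2=\sum_{n\ge1}\frac1n\Big(\frac{r_1\cos2x_1+r_2\cos2x_2}2\Big)^n$$

has a strictly positive Fourier coefficient at $e^{2i(px_1-qx_2)}$. This mode survives both differentiation in $x_1$ and averaging along the orbit. Thus $\bar F$ is a non-zero analytic function of $x$. It is also odd. The open cones $\{\bar F>0\}$ and $\{\bar F<0\}$ therefore have Gaussian measure $1/2$ each.

On the first cone $u$ stays bounded, and on the second $u\to\infty$. Corollary 1(ii) and (iii) finish the proof. ∎

## 4 Algorithms with a Prescribed Convergence Set

The main result is the converse of Theorem 1.

**Theorem 4** *There are absolute constants $d,d',M$ with the following property. Let A1 and A2 hold, and let $S\subset[0,1]$ be any $F_{\sigma\delta}$ set containing 1. Then there is an approximator, polynomial in $\theta\in R^d$ of degree at most $M$, such that:*

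*(i) $J_*$ is a positive multiple of $1+\|\theta\|^{2M}$, and 0 is the only zero of $h_\lambda$ for every $\lambda\in[0,1]$;*

*(ii) $\Lambda=S$ for all sufficiently large $n_0$;*

*(iii) on an event whose probability tends to 1 as $n_0\to\infty$, the sequence $\{\theta_n^\lambda\}$ is bounded for every $\lambda\in[0,1]$, tends to 0 for every $\lambda\in S$, and has no limit for any other λ.*

The proof uses the following result [3, Theorem 1.3]. *There is a fixed polynomial vector field $p$ such that, for all continuous $\Gamma:R\to R$ and $\epsilon:R\to(0,\infty)$, the equation $\dot Y=p(Y)$ has a solution on $R$ whose first coordinate is within $\epsilon(t)$ of $\Gamma(t)$ for all $t$.*

First, $S$ is encoded in one trajectory (Lemma 2). A stochastic algorithm cannot be expected to select that trajectory, so its behavior is then reproduced from every initial condition of a larger system (Lemma 3). Finally, this system is put in the form A3.

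Let

$$\psi_\lambda(Y)=\frac{Y_1^2}{1+(\lambda Y_2-Y_3)^2}.$$

**Lemma 2** *There is a fixed vector field $P$ on some $R^D$, equal to a polynomial field divided by $(1+\|Y\|^2)^l$, whose norm and Lipschitz constant are at most 1, and which has the following property. For every $F_{\sigma\delta}$ set $S\subset[0,1]$, it has a trajectory $Y^*$ such that, for each $\lambda\in[0,1]$, the function $\psi^*(s)=\psi_\lambda(Y^*(s))$ is bounded on $[0,\infty)$ and:*

*(a) if $\lambda\in S$, then $\psi^*(s)\to0$;*

*(b) if $\lambda\notin S$, there are $\kappa>0$ and $s_j\to\infty$ with $\psi^*\ge\kappa$ on $[s_j,s_j+1]$.*

*Proof.* Write $[0,1]\setminus S=\bigcup_{i\ge1}\bigcap_{k\ge1}O_{ik}$, where the sets $O_{ik}\subset(-1,2)$ are open and decrease in $k$. For given $i,k$, let $\varrho(c)=d(c,R\setminus O_{ik})$ and $\ell(c)=\varrho(c)^2/k$.

Cover each compact set $\{2^{-j}\le\varrho\le2^{1-j}\}$, $j\ge0$, by finitely many intervals $(c-\ell(c),c+\ell(c))$ centered in it. These intervals cover $O_{ik}$, and only finitely many centers have $\varrho(c)$ above any given positive number. Enumerate all the functions

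$$\lambda\mapsto\frac{1/i}{1+(\lambda-c)^2/\ell(c)^2}$$

as $\beta_1,\beta_2,\dots$, one for each triple $(i,k,c)$. Add zero functions if the list is finite.

If $\lambda\notin S$, then for some $i$, every $k$ supplies a function whose value at λ is at least $1/(2i)$.

If $\lambda\in S$, then $\beta_j(\lambda)\to0$. Indeed, a value above $\delta>0$ requires

$$i<1/\delta,\qquad|\lambda-c|<\frac{\varrho(c)^2}{k\sqrt\delta}.$$

Fix such an $i$. When $\lambda\notin O_{ik}$, one has $|\lambda-c|\ge\varrho(c)$, so $\varrho(c)>k\sqrt\delta$. This leaves finitely many pairs $(k,c)$. The alternative $\lambda\in O_{ik}$ occurs for finitely many $k$. For each of them, $0<\varrho(\lambda)\le\varrho(c)+\varrho(c)^2/\sqrt\delta$, which leaves finitely many $c$.

Each non-zero $\beta_j(\lambda)$ is the value of $\psi_\lambda$ at the point $(i^{-1/2},1/\ell(c),c/\ell(c))$. The zero functions correspond to the origin. Let Γ be a continuous curve in $R^3$ which rests at these points in turn, for one time unit each. Between two rests, it lowers its first coordinate to zero, changes the other two, and raises the first again. During this passage, $\psi_\lambda(\Gamma)\le\max\{\beta_j(\lambda),\beta_{j+1}(\lambda)\}$.

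Three copies of the universal equation, with their outputs labelled $Y_1,Y_2,Y_3$, give a solution with

$$\sup_{\lambda\in[0,1]}|\psi_\lambda(Y(t))-\psi_\lambda(\Gamma(t))|\to0.$$

Divide their joint vector field by $C(1+\|Y\|^2)^l$, with $C$ and $l$ large. The resulting field $P$ has the required bounds. It traverses the whole of the same forward orbit more slowly, so (a) and (b) hold. ∎

Put $Y^0=Y^*(0)$. Consider the following system, in which $B,L,y\in R$, $Y\in R^D$ and $x\in R/\pi\mathbb Z$:

$$\begin{gathered}\dot B=1,\qquad\dot L=\frac{B}{(1+B^2)(1+L^2)},\qquad\dot x=\frac1{1+L^2},\\ \dot Y=P(Y)-\frac{B^4}{1+B^6\sin^2x}\,(Y-Y^0),\qquad\dot y=\psi_\lambda(Y)\sin^2x-y.\end{gathered}\tag{9}$$

Whenever $\sin x$ vanishes, $Y$ is reset close to $Y^0$. The intervals between resets grow slowly enough for $Y$ to reproduce ever longer pieces of $Y^*$.

**Lemma 3** *Every solution of (9) exists for all $t\ge0$ and grows at most polynomially. If $\lambda\in S$, then $y(t)\to0$. If $\lambda\in[0,1]\setminus S$, then $y\ge\kappa/10$ on a sequence of unit intervals tending to infinity.*

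*Proof.* Put $e=\|Y-Y^0\|$ and $G=B^4/(1+B^6\sin^2x)$. Then $\dot e\le1-Ge$ almost everywhere, so $e=O(t)$. Also,

$$B=t+O(1),\qquad L+L^3/3=\log t+O(1),\qquad0\le\psi_\lambda(Y)\le\|Y\|^2.$$

This gives the first assertion, as well as $\dot x\sim(3\log t)^{-2/3}$.

Let $T_k$ be the successive zeros of $\sin x$, and let $\Delta_k=T_{k+1}-T_k$. Then $\Delta_k\sim\pi(3\log T_k)^{2/3}$. In particular,

$$\Delta_k\to\infty,\qquad\Delta_{k+1}/\Delta_k\to1,\qquad\exp(\Delta_k)=T_k^{o(1)}.$$

For large $k$, $G\ge T_k^4/3$ on $[T_k-T_k^{-3},T_k]$. Therefore $e(T_k)=O(T_k^{-4})$, and

$$e(T_k+s)\le s+O(T_k^{-4}),\qquad s\ge0.$$

Since $\|Y^*(s)-Y^0\|\le s$, the difference $Y(T_k+s)-Y^*(s)$ is $O(T_k^{-1/2})$ at $s=T_k^{-1/2}$.

For $T_k^{-1/2}\le s\le\Delta_k-T_k^{-1/2}$, one has $|\sin x(T_k+s)|\ge T_k^{-1/2-o(1)}$. Hence $Ge\le T_k^{-1+o(1)}$ there, and Gronwall's inequality gives

$$\|Y(T_k+s)-Y^*(s)\|\le T_k^{-1/2+o(1)}.$$

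On the two remaining pieces of $[0,\Delta_k]$, $\sin^2x\le1/T_k$. Throughout, both points lie within $\Delta_k+1$ of $Y^0$, where $\psi_\lambda$ and its gradient are at most $T_k^{o(1)}$. Thus, uniformly in $s\in[0,\Delta_k]$,

$$\big(\psi_\lambda(Y)\sin^2x\big)(T_k+s)=\psi^*(s)\sin^2(\pi s/\Delta_k)+o(1).\tag{10}$$

If $\lambda\in S$, the right side tends to zero uniformly: the sine is small for bounded $s$, and $\psi^*$ is small for large $s$. Hence $y\to0$.

If $\lambda\notin S$, choose $k_j$ with $\Delta_{k_j}\sim2s_j$. For large $j$, the input (10) is at least $\kappa/2$ on a unit interval. The input is always non-negative, so $\liminf y\ge0$. On the next unit interval,

$$y\ge\exp(-1)(1-\exp(-1))\kappa/2-o(1)\ge\kappa/10.\qquad∎$$

*Proof of Theorem 4.*

*Step 1: passage to a torus.* Write the real variables $W=(B,L,Y,y)$ as $W_i=\tan x_i$, $1\le i\le D+3$. Together with $x$ and one new angle φ, this gives $m=D+5$ angles modulo π. Below, a trigonometric polynomial means a polynomial in the sines and cosines of the doubled angles. Let $Z=\{\prod_{i\le D+3}\cos x_i=0\}$, and put

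$$Q=(1+B^2)(1+L^2)(1+\|Y\|^2)^l(1+B^6\sin^2x)\big(1+(\lambda Y_2-Y_3)^2\big).$$

Multiplication by $Q$ clears all denominators in (9). Choose $k$ so that $2k-2$ bounds the total degrees in $W$ of $Q$ and of the resulting right sides. Set

$$\sigma=Q\prod_{i\le D+3}\cos^{2k}x_i=Q\prod_{i\le D+3}(1+W_i^2)^{-k}.$$

Express (9) in the angles, multiply it by σ, and append $d\varphi/d\tau=1$. This defines a trigonometric polynomial vector field Ω on the torus, of degree at most two in λ. Its time is denoted by τ.

On $Z$, only φ moves. Off $Z$, the orbits are those of (9), with $dB/d\tau=\sigma$. By Lemma 3, along each of them $B\to\infty$, and eventually

$$B^{-C}\le\sigma\le CB^{-2}\tag{11}$$

for some constant $C$.

*Step 2: the field $V_\lambda$.* Define the trigonometric polynomials

$$w=\sin^2\varphi+\prod_{i\le D+3}\cos^2x_i,\qquad\chi=\frac{y^2}{1+y^2}=\sin^2x_{D+3}.$$

Let $k'$ bound the degrees, in each doubled angle, of $w\Omega$ and $\Omega\cdot\nabla w+w\chi$. Put $N=k'm$, identify the $m$ angles with the arguments of $z_1,\dots,z_m$, and set

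$$\omega_j=w\Omega_j\prod_{i=1}^m|z_i|^{2k'},\qquad a=\frac{\Omega\cdot\nabla w+w\chi}{2N}\prod_{i=1}^m|z_i|^{2k'}.$$

These are homogeneous polynomials of degree $2N$, so A3 holds. The set $S$ enters only through the coefficients $Y^0$. Hence $m$ and $N$, and with them $d,d',M$, can be chosen independently of $S$. Let $f$ be the approximator of Theorem 2.

*Step 3: the solutions of (4).* If $\lambda=1$ or some $z_j=0$, the term $(1-\lambda)V_\lambda$ vanishes along the solution, which then tends to 0.

Otherwise, absorb the constant $\prod_j(|z_j|/\|\vartheta\|)^{2k'}$ into $s$ and $b$. By (8), the angles move with velocity $w\Omega$, and

$$\frac{du}{ds}=b-(\Omega\cdot\nabla w+w\chi)u.$$

If $w=0$ initially, the angles are constant. Since $w\ge0$, also $\nabla w=0$ there. Thus $du/ds=b$ and $\vartheta\to0$.

If $w>0$ initially, it stays positive. Put $v=uw$ and $d\tau=w\,ds$. Then the angles follow Ω in the time τ, and

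$$\frac{dv}{d\tau}=b-\chi v,\qquad\|\vartheta\|^{2N}=\frac wv.\tag{12}$$

There are three cases.

1. *The angles lie on $Z$.* Then $d\varphi/ds=\sin^2\varphi=w$. Hence $w\to0$, $\tau<\pi$ and $v\ge v(0)e^{-\pi}$. Therefore $\vartheta\to0$.

2. *The angles lie off $Z$, and $\lambda\in S$.* Here $w>0$ on the whole Ω-orbit, so $\tau\to\infty$. Lemma 3 gives $\chi\to0$. By (12), $v\to\infty$, and $\vartheta\to0$ because $w\le2$.

3. *The angles lie off $Z$, and $\lambda\notin S$.* Again $\tau\to\infty$. By Lemma 3, there are $\chi_0>0$ and $B_j\to\infty$ such that $\chi\ge\chi_0$ while $B\in[B_j,B_j+1]$. By (11), the corresponding τ-interval starts at a time $O(B_j^{C+1})$ and has length at least $B_j^2/C$. Since $v\le v(0)+b\tau$, equation (12) gives $v\le1+b/\chi_0$ on the second half of this interval, for large $j$. That half contains a time at which $\sin^2\varphi=1$. Therefore $\limsup\|\vartheta\|^{2N}\ge(1+b/\chi_0)^{-1}>0$.

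*Step 4: conclusion.* Every non-zero solution either tends to 0 or has a moving angle φ. Thus 0 is the only equilibrium, which together with (3) proves (i).

For $\lambda\in S$, all solutions tend to 0. For $\lambda\notin S$, no solution starting in

$$O=\Big\{\theta:\prod_j\operatorname{Re}z_j\ne0\Big\}$$

tends to 0, and hence none has a limit. The set $O$ is an open cone of full measure which does not depend on λ. Assertions (ii) and (iii) now follow from Corollary 1. ∎

**Corollary 2** *The sets Λ arising from polynomial approximators under A1 and A2 are exactly the $F_{\sigma\delta}$ subsets of $[0,1]$ which contain 1.*

*Proof.* By Theorems 1 and 4, it remains to see that always $1\in\Lambda$. This is [13, Corollary 4]. It also follows from (6), whose proof applies to every polynomial $f$. Indeed, bounded iterates of TD(1) then form an asymptotic pseudotrajectory of the smooth gradient field $-\nabla J_*$, so their limit points are stationary [2, Corollary 6.7]. ∎

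The convergence in Theorem 4 cannot be obtained from a Lyapunov function. In case 1 of Step 3, a solution with $v(0)>b\pi$ tends to 0 in both time directions. Such homoclinic orbits exist for every $\lambda<1$. Hence the origin is unstable, and the stability assumption of [13] fails for $h_\lambda$, including at those $\lambda<1$ where the algorithm converges.

## 5 Conclusion

The possible convergence sets of non-linear TD(λ) have been determined. Beyond convergence at $\lambda=1$, they obey only the restriction which holds for any sequence of continuous functions of λ. In particular, there need not be a threshold above which the algorithm converges. This remains so when the chain is finite, the approximator is polynomial, the mean-square error is strictly convex, and all values of λ share the same unique fixed point. The approximate convergence in [13] as $\lambda\to1$ therefore has no exact counterpart.

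The constructions use step sizes $1/(n+n_0)$, and no claim is made for steps which decrease more slowly. The absolute constants in Theorem 4 are very large, while Theorem 3 shows that four parameters and degree three already allow both Λ and its complement to be dense.
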